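\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{pty}{Property}
\renewcommand{\thepty}{G\arabic{pty}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\SS}{\mathscr S}
\newcommand{\DD}{\mathscr D}
\newcommand{\sfd}{\mathsf d}
\newcommand{\sfh}{\mathsf h}
\newcommand{\sfP}{\mathsf P}
\newcommand{\W}{\mathsf W_2}
\newcommand{\HK}{\mathsf{H\!K}}
\newcommand{\pp}{\mathfrak p}
\newcommand{\mm}{\mathfrak m}
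\newcommand{\nn}{\mathfrak n}
\newcommand{\CE}{\mathsf{C\kern-1pt E}}
\newcommand{\pCE}{\mathsf{pC\kern-1pt E}}
\newcommand{\de}{\,\mathrm d}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dive}{div}

\title[Local Poincar\'e Inequalities on Spaces of Measures]{Local Poincar\'e Inequalities on Spaces of Measures over Closed Manifolds: A Log-Concave Reference Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fornasier and Sodini \cite{ForSod26} ask about Poincar\'e inequalities, compact Sobolev embeddings and intrinsic distances on spaces of measures. For every closed connected Riemannian manifold, we construct an explicit, fully supported probability measure on its Wasserstein space, and one on its Hellinger--Kantorovich space, such that every ball of radius $r$ supports a $(1,1)$-Poincar\'e inequality with constant $Cr$ and a logarithmic Sobolev inequality with constant $Cr^2$. For these measures the pre-Cheeger energy is closable on cylinder functions, $H^{1,2}$ embeds compactly in $L^2$, and the intrinsic distance is the given one. In the Wasserstein case, if an exponent in the construction is large enough, there is a bounded heat kernel $\sfh_t$, and $-4t\log \sfh_t\to\W^2$ as $t\downarrow0$, uniformly over all pairs of points outside a negligible set. The proofs use convexity under mixtures of measures in place of a curvature bound.
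\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The purpose of this work is to equip spaces of measures with a reference measure for which the basic local estimates of analysis on metric spaces hold. The first-order theory of these spaces is well understood. For any finite reference measure, the Sobolev space over the Wasserstein space is a Hilbert space in which cylinder functions are dense \cite{ForSavSod23}, and the same is true for the Hellinger--Kantorovich distance \cite{DscSod25}. These facts underlie the recovery of functions from random samples studied in \cite{ForHeiSod25,ForSod26}. Quantitative information, on the other hand, depends on the reference measure. The introduction of \cite{ForSod26} ends by listing three open questions of this kind: compactness of Sobolev embeddings, Poincar\'e inequalities, and the intrinsic distance together with the associated process.

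Several reference measures have been studied. Over an interval, von Renesse and Sturm \cite{vReStu09} constructed the entropic measure and proved an integrated Varadhan formula for it. This measure satisfies a global logarithmic Sobolev inequality \cite{DoeSta09}, but no lower Ricci bound \cite{Cho12}. For bases of higher dimension, diffusions were constructed in \cite{Dsc22,Stu24,DscSod25}, and a Rademacher theorem was proved in \cite{Dsc20}. Closest to our aims is the work of Ren and Wang \cite{RenWan24}, who obtained a global logarithmic Sobolev inequality and a discrete spectrum for images of Gaussian measures in $\mathcal P_2(\R^d)$.

In analysis on metric spaces, however, a Poincar\'e inequality is an estimate on \emph{every ball}, with a constant proportional to the radius \cite{HeiKosShaTys15}. In infinite dimension such estimates are known under lower Ricci bounds \cite{Raj12} and for log-concave measures on linear spaces, see also \cite{Mar26b}. This covers the Wasserstein space over an interval, which is isometric to a convex subset of a Hilbert space. In higher dimension that description is lost. (The local Poincar\'e inequality of \cite{Mar26a} is a different notion: it concerns transition probabilities of stochastic flows on the Wasserstein space.) We are thus led to ask whether a fully supported measure can satisfy a Poincar\'e inequality on all Wasserstein or Hellinger--Kantorovich balls, including arbitrarily small balls around singular measures.

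We show that this is possible over every closed connected Riemannian manifold $M$. The measure is
\[
\de\pp(\rho)=\frac1Z\exp\Big\{-\Big(\|\rho\|_{H^s}^2+\frac1{\min\rho}\Big)^k\Big\}\de\gamma(\rho),
\]
where $\rho$ ranges over positive densities, $\gamma$ is a Gaussian measure, $s>2+d/2$ is an integer, $k\ge6d+36$ and $d=\dim M$. In both geometries we prove that
\begin{equation}\label{eq:intro1}
\int_B|f-f_B|\de\pp\le Cr\int_B|Df|\de\pp\qquad\text{for every ball $B$ of radius $r$,}
\end{equation}
together with the corresponding logarithmic Sobolev inequality (Theorem \ref{teo:main}). No enlargement of the ball is needed. The resulting calculus is infinite-dimensional, since the weak gradient of a cylinder function is its full gradient. Moreover the intrinsic distance is the given one and the Sobolev embedding is compact, which yields explicit rates of recovery from samples (Section \ref{sec:cheeger}). Thus one measure answers the three questions of \cite{ForSod26} at once.

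Our second result concerns the Wasserstein space, with $k$ sufficiently large. There is a bounded heat kernel $\sfh_t$ and a set $\SS_0$ of full measure such that
\begin{equation}\label{eq:intro2}
\lim_{t\downarrow0}\ \sup_{\mu,\nu\in\SS_0}\big|4t\log\sfh_t(\mu,\nu)+\W(\mu,\nu)^2\big|=0
\end{equation}
(Theorem \ref{teo:heat}). This is Varadhan's formula in the uniform, pointwise form that it has on closed manifolds. The general theory of local Dirichlet forms \cite{HinRam03} gives only an integrated version. To our knowledge, neither \eqref{eq:intro1} nor \eqref{eq:intro2} has appeared in the literature for any fully supported measure when $d\ge2$.

The starting point is that balls are convex under mixtures $(1-t)\mu+t\nu$, and that $\pp$ is log-concave for the same linear structure. The localization method \cite{PayWei60,LovSim93,KanLovSim95} therefore reduces \eqref{eq:intro1} to segments. Segments are poor substitutes for geodesics, as their length can exceed the distance between their endpoints by an arbitrarily large factor. The potential is designed to compensate for this. Along any segment, it makes the measure decay within the range on which the distance is comparable to its linearization, a weighted $H^{-1}$ norm (cf.~\cite{Pey18}). Barriers play a similar role in interior point methods \cite{NesNem94}. For \eqref{eq:intro2} we need a stronger isoperimetric inequality, which we obtain by moving small sets of densities along the heat flow of $M$.

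We point out the limits of these results. The base is compact, and the measure depends on choices and is not claimed to be canonical. Formula \eqref{eq:intro2} is proved only for $\W$, with a rate in the upper bound only, and we do not prove that $\sfh_t$ is continuous.

\section{Metric Sobolev spaces over spaces of measures}

We use the notation of \cite{ForSod26}. Let $\pp$ be a probability measure on a complete and separable metric space $(\SS,\sfd)$. We write $\lip f$ for the asymptotic Lipschitz constant of $f$, which is upper semicontinuous. The Cheeger energy $\CE$ is the $L^2$ relaxation of $\pCE(f):=\int(\lip f)^2\de\pp$, $f\in\Lip_b(\SS)$, and its domain is $H^{1,2}=H^{1,2}(\SS,\sfd,\pp)$. One has $\CE(f)=\int|Df|^2\de\pp$, where $|Df|$ is the minimal relaxed gradient, and $|Df|\le\lip f$ for $f\in\Lip_b(\SS)$. For every $f\in H^{1,2}$ there are $f_n\in\Lip_b(\SS)$ with
\begin{equation}\label{eq:approx}
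f_n\to f\quad\text{and}\quad\lip f_n\to|Df|\qquad\text{in }L^2(\pp),
\end{equation}
see \cite{AmbGigSav13,ForSavSod23}. We denote by $\pp_B$ the normalized restriction of $\pp$ to $B$, and we set $f_B:=\int f\de\pp_B$ and $\Ent_\mm(g):=\int g\log(g/\int g\de\mm)\de\mm$.

\subsection{The two geometries}
Let $M$ be a closed connected Riemannian manifold of dimension $d\ge1$, with normalized volume $\mathrm dx$. For $\varkappa\in\{0,4\}$ we set
\begin{equation}\label{eq:dyn}
\sfd(\mu_0,\mu_1)^2:=\inf\Big\{\int_0^1\!\!\int_M\big(|v_t|^2+\varkappa u_t^2\big)\de\mu_t\de t\ :\ \partial_t\mu_t+\dive(v_t\mu_t)=\varkappa u_t\mu_t\Big\}.
\end{equation}

\begin{example}[Wasserstein space]\label{ex:w}
If $\varkappa=0$, we let $\SS$ be the compact space of probability measures on $M$. Then $\sfd=\W$.
\end{example}

\begin{example}[Hellinger--Kantorovich space]
If $\varkappa=4$, we let $\SS$ be the space of non-negative finite measures on $M$. Then $\sfd=\HK$.
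\end{example}

The two cases are treated together until Section \ref{sec:heat}. Let $e_0=1,e_1,\dots$ be an orthonormal basis of $L^2(M)$ with $-\Delta e_j=\omega_je_j$ and $\omega_j$ non-decreasing. We fix an integer $s>2+d/2$ and endow $H^s(M)\subset\mathrm C^2(M)$ with the norm $\|\sum u_je_j\|^2:=\sum(1+\omega_j)^su_j^2$. Let $H$ be the subspace of functions with zero mean if $\varkappa=0$, and all of $H^s(M)$ if $\varkappa=4$. The convex set
\[
\DD:=\{\rho\in1+H:\min\rho>0\}
\]
always carries the topology of $\|\cdot\|$. It embeds continuously and densely in $\SS$ through $\rho\mapsto\rho\de x$. For $\varphi\in\mathrm C^1(M)$, $\mu\in\SS$ and $\rho\in\DD$ we set
\[
\varphi^\star(\mu):=\int\varphi\de\mu,\qquad|\varphi|_\mu^2:=\int\big(|\nabla\varphi|^2+\varkappa\varphi^2\big)\de\mu,\qquad|h|_{*,\rho}:=\sup_{|\varphi|_\rho\le1}\int\varphi h\de x.
\]
For $h$ in the $L^2(M)$ closure of $H$ we have
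\begin{equation}\label{eq:dual}
|h|_{*,\rho}\le C(\min\rho)^{-1/2}\|h\|_{L^2},\qquad|h|_{*,\rho'}\le a^{-1/2}|h|_{*,\rho}\quad\text{if }\rho'\ge a\rho.
\end{equation}
We rely on three known properties.

\begin{pty}[Structure]\label{g1}
The space $(\SS,\sfd)$ is complete, separable and geodesic, and carries the weak topology. Its balls are convex under mixtures. The Cheeger energy of every finite measure on $\SS$ is quadratic.
\end{pty}

\begin{pty}[Cylinder functions]\label{g2}
Let $u=F(\varphi_1^\star,\dots,\varphi_n^\star)$ with $F$ and $\varphi_i$ smooth, and let $\delta u(\mu):=\sum_i\partial_iF(\varphi_1^\star(\mu),\dots,\varphi_n^\star(\mu))\varphi_i$. Then $\lip u(\mu)\le|\delta u(\mu)|_\mu$ for every $\mu\in\SS$. We call $u$ a cylinder function if $\varphi_1=1$ and $F$ has compact support.
\end{pty}

\begin{pty}[Speed of segments]\label{g3}
A segment $\rho_t=\rho+th$ in $\DD$ is locally Lipschitz for $\sfd$, with metric speed at most $|h|_{*,\rho_t}$.
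\end{pty}

For \ref{g1} and \ref{g2} see \cite{LieMieSav18,ForSavSod23,DscSod25} and the summary in \cite[Examples 2.5 and 2.6]{ForSod26}. Balls are convex because \eqref{eq:dyn} is a convex problem in $(\mu_t,v_t\mu_t,u_t\mu_t)$. Property \ref{g3} follows by choosing $(v_t,u_t)=(\nabla\varphi_t,\varphi_t)$, where $-\dive(\rho_t\nabla\varphi_t)+\varkappa\rho_t\varphi_t=h$.

\subsection{The reference measure}
Let $\gamma$ be the law of $1+\sum_{e_j\in H}(1+\omega_j)^{-s}\xi_je_j$, where the $\xi_j$ are independent standard normal variables. By Weyl's law $\sum(1+\omega_j)^{-s}<\infty$, so $\gamma$ is a Gaussian measure with full support in $1+H$.

\begin{definition}\label{def:p}
Set $Q(\rho):=\|\rho\|^2+1/\min\rho$ on $\DD$, and $Q:=+\infty$ on $(1+H)\setminus\DD$. Given $k\ge6d+36$, we define the probability measure
\[
\pp:=Z^{-1}e^{-Q^k}\gamma.
\]
\end{definition}

Note that $Q\ge1$, that $Q-\|\cdot\|^2$ is convex, and that $e^{-Q^k}$ is continuous and log-concave on $1+H$. We regard $\pp$ also as a measure on $\SS$, where it has full support and is invariant under the isometries of $M$. From now on $C$ and $c$ denote positive constants depending only on $M$, $s$ and $k$, unless stated otherwise.

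The first lemma shows that the distance dominates its linearization on a range which is only polynomially small in $Q$.

\begin{lemma}\label{le:lin}
Let $m:=(3d+17)/2$. There is $c_0>0$ such that, if $\rho\in\DD$, $h\in H$ and $\|h\|\le c_0Q(\rho)^{-m}$, then
\[
\rho+h\in\DD,\qquad Q(\rho+h)\ge Q(\rho)/2,\qquad|h|_{*,\rho}\le2\,\sfd(\rho,\rho+h).
\]
\end{lemma}

\begin{proof}
Put $q:=Q(\rho)$. The first two claims follow, for small $c_0$, from $\|h\|_\infty\le C\|h\|$, $\min\rho\ge1/q$ and $\|\rho\|\le\sqrt q$.

Let $\varphi$ solve $-\dive(\rho\nabla\varphi)+\varkappa\rho\varphi=h$, with zero mean if $\varkappa=0$. Then $X:=|h|_{*,\rho}$ satisfies $X=|\varphi|_\rho$ and $X^2=\int\varphi h\de x$. Moreover $\|\varphi\|_{L^2}\le C\sqrt q\,X\le Cq\|h\|$. We write the equation as
\[
-\Delta\varphi+\varkappa\varphi=h/\rho+\langle\nabla\rho/\rho,\nabla\varphi\rangle.
\]
The $\mathrm C^1$ norms of $1/\rho$ and $\nabla\rho/\rho$ are at most $Cq^3$. The Schauder estimate for $\Delta$ and the interpolation inequality give
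\[
\|\varphi\|_{\mathrm C^{2,1/2}}\le Cq^3\big(\|h\|+\|\varphi\|_{\mathrm C^{1,1/2}}\big),\qquad\|\varphi\|_{\mathrm C^{1,1/2}}\le C\|\varphi\|_{\mathrm C^{2,1/2}}^{\frac{d+3}{d+5}}\|\varphi\|_{L^2}^{\frac2{d+5}}.
\]
By Young's inequality, $\|\varphi\|_{\mathrm C^2}\le Cq^m\|h\|\le Cc_0$.

Now let $\phi$ be smooth and set $\psi:=|\nabla\phi|^2+\varkappa\phi^2$. If $\|\phi\|_{\mathrm C^2}$ is below a numerical constant, then $|\nabla\psi|^2+\varkappa\psi^2\le\psi$. By \ref{g2} this gives $\lip\psi^\star\le(\psi^\star)^{1/2}$. Since $\SS$ is geodesic, $\mu\mapsto|\phi|_\mu=\psi^\star(\mu)^{1/2}$ is $1$-Lipschitz. Integrating $\lip\phi^\star$ along a geodesic, we obtain
\[
\phi^\star(\nu)-\phi^\star(\mu)\le\sfd(\mu,\nu)\big(|\phi|_\mu+\sfd(\mu,\nu)\big).
\]
For small $c_0$ this applies to $\varphi$, by approximation in $\mathrm C^2$. With $\ell:=\sfd(\rho,\rho+h)$ we get $X^2\le\ell X+\ell^2$, whence $X\le2\ell$.
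\end{proof}

We also need McCann's interpolation estimate \cite{McC97} in our setting. For $\rho_0,\rho_1\in\DD$ we write $\rho_t:=(1-t)\rho_0+t\rho_1$. We denote by $\Pi_n$ the orthogonal projection onto the span of $e_0,\dots,e_n$.

\begin{lemma}\label{le:transport}
Let $\nn_0\le a_0\pp$ and $\nn_1\le a_1\pp$ be probability measures concentrated on a sublevel set of $Q$. There is a coupling $\pi$ of $\nn_0$ and $\nn_1$, optimal for the cost $\|\rho_1-\rho_0\|_{L^2}^2$, under which the law $\nn_t$ of $\rho_t$ satisfies $\nn_t\le a_0^{1-t}a_1^t\,\pp$ for all $t\in[0,1]$. Moreover, for every $f\in H^{1,2}$ and $t\in[0,1]$,
\begin{equation}\label{eq:plan}
|f(\rho_t)-f(\rho_0)|\le\int_0^t|Df|(\rho_\sigma)\,|\rho_1-\rho_0|_{*,\rho_\sigma}\de\sigma\qquad\pi\text{-a.e.}
\end{equation}
\end{lemma}

\begin{proof}
The measure $(\Pi_n)_\sharp\pp$ has a log-concave density $w$. Indeed, Pr\'ekopa's theorem applies when finitely many coordinates are integrated out, and one passes to the limit by the continuity and boundedness of $e^{-Q^k}$. Let $g_i\le a_iw$ be the density of $(\Pi_n)_\sharp\nn_i$, let $T$ be the optimal map from $g_0$ to $g_1$, and set $T_t:=(1-t)\mathrm{id}+tT$. By the Jacobian identity of \cite{McC97} and $\det DT_t\ge(\det DT)^t$, the interpolating density satisfies
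\[
g_t(T_tx)\le g_0(x)^{1-t}g_1(Tx)^t\le a_0^{1-t}a_1^t\,w(T_tx).
\]
The corresponding couplings are tight, because their marginals converge weakly to $\nn_0$ and $\nn_1$. Any limit point $\pi$ inherits the bound on $\nn_t$, and it is optimal since $\Pi_n$ contracts the $L^2$ norm. For Lipschitz functions, \eqref{eq:plan} holds with $\lip f$ in place of $|Df|$ by \ref{g3}. The general case follows from \eqref{eq:approx}, as the speeds and the densities of the $\nn_\sigma$ are bounded.
\end{proof}

\section{Poincar\'e inequalities on convex sets}

All our inequalities are derived from an isoperimetric estimate in functional form.

\begin{definition}
A probability measure $\mm$ on $\SS$ satisfies $\Iso(\theta,r)$ if
\[
\int f\de\mm\le rL^{-\theta}\int\lip f\de\mm
\]
for every $L\ge\log2$ and every non-negative $f\in\Lip_b(\SS)$ with $\mm(f>0)\le e^{-L}$.
\end{definition}

The following consequences are standard, and we include the short proof.

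\begin{lemma}\label{le:iso}
Let $\mm$ satisfy $\Iso(\theta,r)$ with $\theta>1/2$, and set $b:=1/(2\theta-1)$. For $f\in\Lip_b(\SS)$ write $\bar f:=\int f\de\mm$ and $\mathcal E:=r^2\int(\lip f)^2\de\mm$. Then, with $C$ depending only on $\theta$,
\begin{gather}
\int|f-\bar f|\de\mm\le Cr\int\lip f\de\mm,\qquad\int|f-\bar f|^2\de\mm\le C\mathcal E,\qquad\Ent_\mm(f^2)\le C\mathcal E,\notag\\
\Ent_\mm(f^2)\le\varepsilon\mathcal E+C\varepsilon^{-b}\int f^2\de\mm\qquad\text{for every }\varepsilon>0.\label{eq:super}
\end{gather}
\end{lemma}

\begin{proof}
Applying the hypothesis to $g^2$, where $g\ge0$ and $\mm(g>0)\le e^{-L}$, we get $\int g^2\de\mm\le4r^2L^{-2\theta}\int(\lip g)^2\de\mm$. The two Poincar\'e inequalities follow by considering the positive and negative parts of $f$ minus a median.

Next let $f\ge0$ with $\int f^2\de\mm=1$, and set $g_j:=(f-2^j)_+\wedge2^j$ for $j\ge1$. Since $\mm(g_j>0)\le4^{-j}$, we have
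\[
j^{2\theta}4^j\,\mm(f\ge2^{j+1})\le Cr^2\int_{\{2^j\le f\le2^{j+1}\}}(\lip f)^2\de\mm.
\]
Summing over $j$ gives $\int f^2(\log_+f)^{2\theta}\de\mm\le C+C\mathcal E$. By Young's inequality, $\Ent_\mm(f^2)\le\varepsilon\mathcal E+C(\varepsilon+\varepsilon^{-b})$. Rothaus' lemma \cite[Lemma 5.1.4]{BakGenLed14} states that $\Ent_\mm(f^2)\le\Ent_\mm((f-\bar f)^2)+2\int|f-\bar f|^2\de\mm$. Together with the Poincar\'e inequality, it gives $\Ent_\mm(f^2)\le C\mathcal E$. This covers large $\varepsilon$ in \eqref{eq:super}, and the previous bound covers the remaining ones.
\end{proof}

\subsection{An estimate on segments}
The next lemma is the point where the form of the potential is used.

\begin{lemma}\label{le:needle}
Let $B\subset\DD$ be convex and $r:=1\wedge\diam_\sfd B$. Let $\rho_t=\rho+th$, with $\|h\|=1$, belong to $B$ for $t$ in a bounded open interval $I$. Let $\nn=e^{-U}\mathrm dt$ be a probability measure on $I$ such that $U(t)-Q(\rho_t)^k$ is convex. If $f\in\Lip_b(\SS)$ is non-negative and $\nn(\{t:f(\rho_t)>0\})\le e^{-L}\le4/5$, then
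\[
\int f(\rho_t)\de\nn(t)\le CrL^{-2/3}\int\lip f(\rho_t)\de\nn(t).
\]
\end{lemma}

\begin{proof}
Let $v(t):=|h|_{*,\rho_t}$, and let $T(t)$ be the smaller of the masses of the two components of $I\setminus\{t\}$. We claim that
\begin{equation}\label{eq:hazard}
T(t)\big(\log(1/T(t))\big)^{2/3}\le Cr\,e^{-U(t)}/v(t)\qquad\text{for every }t\in I.
\end{equation}
By symmetry we may assume $t\ge t_*$, where $t_*$ is the median. To the right of $t_*$, the function $-\log T$ is convex, with derivative $e^{-U}/T$. Put
\[
\tau:=T(t)e^{U(t)},\qquad\ell:=\log(1/T(t)),
\]
so that the claim reads $\tau v(t)\ell^{2/3}\le Cr$.

We first extract two inequalities from log-concavity. Comparing $U$ with its supporting lines, we see that its right derivative satisfies $|U'|\le e^{-U}/T$ on $I$. In particular $U'\ge U'(t_*)\ge-1/\tau$ to the right of $t_*$. Let $t'>t$ be defined by $T(t')=T(t)/2$. By convexity $t'-t\le\tau\log2$, so that $e^{-U}\le2e^{-U(t)}$ on $[t,t']$. It follows that $t'-t\ge\tau/4$ and $U'(t')\le4/\tau$. Let $J:=[t_*,t']$ and let $D$ be its length. Since $U''\ge2Q(\rho_\cdot)^{k-1}$ in the sense of distributions, we obtain
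\begin{equation}\label{eq:two}
\ell\le\log2+\frac{t-t_*}\tau\le\frac{4D}\tau,\qquad2\int_JQ(\rho_\sigma)^{k-1}\de\sigma\le\frac5\tau.
\end{equation}

Set $q:=Q(\rho_t)$ and $\eta:=c_0q^{-m}$. The interval $J$ contains a point at distance $\eta\wedge(D/2)$ from $t$. By Lemma \ref{le:lin}, $(\eta\wedge(D/2))\,v(t)\le2\diam_\sfd B$. By \eqref{eq:dual}, also $\eta\,v(t)\le C$. Hence
\begin{equation}\label{eq:speed}
\big(\eta\wedge(D/2)\big)\,v(t)\le Cr.
\end{equation}
If $D\le2\eta$, then \eqref{eq:two} and \eqref{eq:speed} give $\tau v(t)\ell\le Cr$, which suffices because $\ell\ge\log2$. If $D>2\eta$, they give $\tau v(t)\ell^{2/3}\le Cr(\tau D^2)^{1/3}/\eta$, and we must check that $\tau D^2\le C\eta^3$. There are two cases, and we use $k\ge4m+2$ in both.
\begin{enumerate}
\item[(i)] Suppose $D\le8\sqrt q$. By Lemma \ref{le:lin}, $Q(\rho_\sigma)\ge q/2$ on a subinterval of $J$ of length $\eta$. Thus \eqref{eq:two} gives $\tau D^2\le Cq^{2-k}/\eta\le C\eta^3$.
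\item[(ii)] Suppose $D>8\sqrt q$. The points $\sigma\in J$ with $|\sigma-t|\ge D/4$ fill at least half of $J$ and satisfy $\|\rho_\sigma\|\ge D/8$. Thus $\tau D^2\le CD^{3-2k}\le Cq^{3/2-k}\le C\eta^3$.
\end{enumerate}
This proves \eqref{eq:hazard}.

Let $F(t):=f(\rho_t)$ and $y>0$. Consider a component of $\{F>y\}$, of mass $w\le e^{-L}$. It has an endpoint $t\in I$ with $T(t)\ge w/10$. Indeed, if the component lies on one side of $t_*$, then its inner endpoint has $T\ge w$. Otherwise the two outer tails have total mass at least $1/5$. The function $x(\log(1/x))^{2/3}$ is increasing on $(0,1/2]$, so \eqref{eq:hazard} gives $w\le CrL^{-2/3}e^{-U(t)}/v(t)$. Summing over the components,
\[
\nn(F>y)\le CrL^{-2/3}\sum_{t:\,F(t)=y}e^{-U(t)}/v(t).
\]
We integrate in $y$, use the coarea formula, and recall that $|F'(t)|\le v(t)\lip f(\rho_t)$ by \ref{g3}.
\end{proof}

\subsection{Localization}
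We use the localization lemma of Lov\'asz and Simonovits \cite{LovSim93}, see \cite[Lemma 2.1]{KanLovSim95}. It states that, if $g_1,g_2$ are integrable lower semicontinuous functions on $\R^n$ with positive integrals, then there are $x_0,x_1\in\R^n$ and an affine function $l:[0,1]\to[0,\infty)$ such that
\[
\int_0^1l(t)^{n-1}g_i\big((1-t)x_0+tx_1\big)\de t>0,\qquad i=1,2.
\]

\begin{theorem}\label{teo:main}
Let $(\SS,\sfd)$ be the Wasserstein or the Hellinger--Kantorovich space over a closed connected Riemannian manifold, and let $\pp$ be as in Definition \ref{def:p}. There is $C=C(M,s,k)$ with the following property. If $B\subset\DD$ is non-empty, open and convex, and $r:=1\wedge\diam_\sfd B$, then $\pp_B$ satisfies $\Iso(2/3,Cr)$, and every $f\in H^{1,2}$ satisfies
\begin{gather*}
\int_B|f-f_B|\de\pp\le Cr\int_B|Df|\de\pp,\qquad\int_B|f-f_B|^2\de\pp\le Cr^2\int_B|Df|^2\de\pp,\\
\Ent_{\pp_B}(f^2)\le Cr^2\int|Df|^2\de\pp_B.
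\end{gather*}
In particular, these inequalities hold for every open ball $B\subset\SS$ of radius $r>0$, and for $B=\SS$ with $r=1$.
\end{theorem}

\begin{proof}
Let $L\ge\log2$, let $C_1$ be the constant of Lemma \ref{le:needle}, and put $\Lambda:=C_1r(L/3)^{-2/3}$. Suppose that a non-negative $f_0\in\Lip_b(\SS)$ satisfies $\pp_B(f_0>0)\le e^{-L}$ and $\int_B(f_0-\Lambda\lip f_0)\de\pp>0$. For small $\varepsilon>0$, let $f:=(f_0-\varepsilon)_+$ and $A:=\{f_0\ge\varepsilon\}$. The bounded lower semicontinuous functions
\[
G_1:=f-\Lambda\lip f,\qquad G_2:=e^{-L/3}-\mathbf 1_A
\]
then have positive integrals with respect to $\pp_B$.

Let $\chi:=1\wedge j\operatorname{dist}(\cdot,(1+H)\setminus B)$, the distance being taken in $\|\cdot\|$. This function is continuous, concave on $B$, and increases to $\mathbf 1_B$ as $j\to\infty$. Hence $\int G_i\chi e^{-Q^k}\de\gamma>0$ for $i=1,2$ and large $j$. The integrands, extended by zero outside $B$, are bounded and lower semicontinuous on $1+H$. Therefore both inequalities persist when $\gamma$ is replaced by $(\Pi_n)_\sharp\gamma$ with $n$ large.

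The latter measure has a continuous log-concave density on a finite-dimensional affine space, and we can apply the localization lemma. The segment that it provides is not a point, since $G_1$ and $G_2$ are never both positive. We restrict to the interior of the part of the segment where the weight is positive, and parametrize it by arc length for $\|\cdot\|$. This gives a measure $\nn$ as in Lemma \ref{le:needle} with $\int G_i(\rho_t)\de\nn>0$ for $i=1,2$. Since $e^{-L/3}\le4/5$, that lemma is contradicted.

Thus $\pp_B$ satisfies $\Iso(2/3,Cr)$. The three inequalities follow from Lemma \ref{le:iso} and \eqref{eq:approx}. Finally, by \ref{g1} the intersection of an open ball of $\SS$ with $\DD$ is non-empty, open and convex.
\end{proof}

\begin{remark}
The existence of a measure satisfying \eqref{eq:intro1} is a real restriction, even on a compact geodesic space. Take finite connected $3$-regular graphs $G_n$ of girth at least $4n+4$, rescale $G_n$ to diameter $2^{-n}$, and glue all of them at one vertex. Let $\mm$ be any fully supported finite measure on the resulting space. Let $e$ be a closed edge of $G_n$ of least mass and let $a$ be its length. The ball $B$ of radius $na$ around the midpoint of $e$ meets $G_n$ in a tree, with $2^{n-2}$ disjoint edges on each side of $e$. Testing \eqref{eq:intro1} with the function equal to $0$ on one side, equal to $1$ on the other and affine on $e$, we get $2^{n-2}\mm(e)\le Cn\,\mm(e)$. This fails for large $n$.
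\end{remark}

\section{Cheeger energy, spectrum and recovery from samples}\label{sec:cheeger}

\subsection{Closability and intrinsic distance}
We now identify the weak gradient and the distance that it induces.

\begin{theorem}\label{teo:stl}
In the setting of Theorem \ref{teo:main}, the following hold.
\begin{enumerate}
\item[(i)] Every cylinder function $u$ satisfies $|Du|(\mu)=\lip u(\mu)=|\delta u(\mu)|_\mu$ for $\pp$-a.e.~$\mu$. In particular $\CE(u)=\pCE(u)$.
\item[(ii)] If $f\in H^{1,2}$ and $|Df|\le g$ for some $g\in\mathrm C_b(\SS)$, then $f$ has a Lipschitz representative, and
\[
|f(\mu_1)-f(\mu_0)|\le\sfd(\mu_0,\mu_1)\max_{t\in[0,1]}g(\mu_t)
\]
along every geodesic $(\mu_t)$. In particular, the intrinsic distance of $\CE$ is $\sfd$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\rho\in\DD$, $h\in H\setminus\{0\}$ and a small $\varepsilon>0$. Let $A$ be any set of positive measure in the $\|\cdot\|$-ball of radius $\varepsilon^2$ around $\rho$, and let $A'$ be the ball of the same radius around $\rho+\varepsilon h$. We apply Lemma \ref{le:transport} to $\pp_A$ and $\pp_{A'}$, integrate \eqref{eq:plan}, divide by $t\varepsilon$ and let $t\downarrow0$. The measures $\nn_t$ converge weakly to $\pp_A$ with bounded densities, so $\int|Du|\de\nn_t\to\int|Du|\de\pp_A$. We obtain
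\[
\int\delta u(\rho)\,h\de x-o(1)\le\big(|h|_{*,\rho}+o(1)\big)\int|Du|\de\pp_A,
\]
where the errors vanish as $\varepsilon\downarrow0$, uniformly in $A$. Taking the supremum over $h$, we see that the essential lower limit of $|Du|$ at $\rho$ is at least $|\delta u(\rho)|_\rho$. The latter is continuous in $\rho$ and $\DD$ is separable, so $|Du|(\rho)\ge|\delta u(\rho)|_\rho$ almost everywhere. Property \ref{g2} gives the rest.

(ii) Let $\DD_0$ be the set of $\rho\in\DD$ such that $(\rho,f(\rho))$ lies in the support of $(\mathrm{id},f)_\sharp\pp$. It has full measure, hence it is dense in $\DD$. For $\rho_0,\rho_1\in\DD_0$, we apply Lemma \ref{le:transport} to the normalized restrictions of $\pp$ to the sets $\{\|\cdot-\rho_i\|<\varepsilon,\ |f-f(\rho_i)|<\varepsilon\}$. Letting $\varepsilon\downarrow0$ in \eqref{eq:plan} gives
\begin{equation}\label{eq:seg}
|f(\rho_1)-f(\rho_0)|\le\int_0^1g(\rho_t)\,|\rho_1-\rho_0|_{*,\rho_t}\de t.
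\end{equation}
Thus $f|_{\DD_0}$ extends continuously to $\DD$, and the extension satisfies \eqref{eq:seg}.

Let $(\mu_t)$ be a geodesic of length $\ell$. The curve $\rho_t^\varepsilon:=(1-\varepsilon)e^{\varepsilon\Delta}\mu_t+\varepsilon$ is continuous in $\DD$. By the gradient estimate for the heat flow on $M$ \cite[Section 3.2]{BakGenLed14} and Jensen's inequality, $|e^{\varepsilon\Delta}\varphi|_\mu\le e^{C\varepsilon}|\varphi|_{e^{\varepsilon\Delta}\mu}$. So \ref{g2} yields, for smooth $\varphi$ and $\sigma<t$,
\[
\int\varphi\,(\rho_t^\varepsilon-\rho_\sigma^\varepsilon)\de x\le e^{C\varepsilon}\ell\int_\sigma^t|\varphi|_{\rho_\tau^\varepsilon}\de\tau.
\]
The map $t\mapsto\log\rho_t^\varepsilon$ is uniformly continuous in $\mathrm C(M)$. Hence $|\rho_t^\varepsilon-\rho_\sigma^\varepsilon|_{*,\rho}\le(e^{C\varepsilon}+o(1))\,\ell\,(t-\sigma)$ as $t-\sigma\to0$, uniformly for $\rho$ on the segment joining $\rho_\sigma^\varepsilon$ and $\rho_t^\varepsilon$. Summing \eqref{eq:seg} over fine partitions, we get
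\begin{equation}\label{eq:curve}
|f(\rho_1^\varepsilon)-f(\rho_0^\varepsilon)|\le e^{C\varepsilon}\ell\max_tg(\rho_t^\varepsilon).
\end{equation}
If $\mu_0,\mu_1\in\DD$, then $\rho_i^\varepsilon\to\mu_i$ in $\DD$. So $f$ is $\sfd$-Lipschitz on $\DD$ and extends to $\SS$. For a general geodesic, $\rho_t^\varepsilon\to\mu_t$ in $\SS$ uniformly in $t$, and we let $\varepsilon\downarrow0$ in \eqref{eq:curve}. The statement on the intrinsic distance follows by taking $g=1$, since truncated distance functions satisfy $|Df|\le1$.
\end{proof}

\subsection{Compact embedding and rates of recovery}
By \ref{g1}, $\CE$ is a strongly local Dirichlet form, whose carr\'e du champ satisfies $\Gamma(f,f)=|Df|^2$. Let $\sfP_t=e^{t\mathsf L}$ be its semigroup, normalized by $\CE(f)=-\int f\,\mathsf Lf\de\pp$. We recall from \cite[Theorem 2.2.7]{Dav89} that, for a symmetric Markov semigroup, the inequalities $\Ent_\pp(f^2)\le\varepsilon\CE(f)+C\varepsilon^{-b}\int f^2\de\pp$, $\varepsilon>0$, imply
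\begin{equation}\label{eq:ultra}
\|\sfP_t\|_{L^1\to L^\infty}\le\exp(C't^{-b}),\qquad t>0.
\end{equation}

\begin{theorem}\label{teo:rates}
In the setting of Theorem \ref{teo:main}, the embedding $H^{1,2}\subset L^2(\pp)$ is compact. Let $0=\lambda_0<\lambda_1\le\dots$ be the eigenvalues of $-\mathsf L$, with orthonormal eigenfunctions $f_n$. Let $\theta=2/3$, or more generally any $\theta>1/2$ for which $\pp$ satisfies $\Iso(\theta,C)$. Then \eqref{eq:ultra} holds with $b=1/(2\theta-1)$, and
\[
\lambda_n\ge c(\log n)^{2\theta}\quad(n\ge1),\qquad\Big\|\sum_{\lambda_n\le\lambda}f_n^2\Big\|_\infty\le\exp\big(C\lambda^{1/(2\theta)}\big)\quad(\lambda>0).
\]
Moreover, let $f\in H^{1,2}$, $N\ge2$ and $y_i=f(\mu_i)+\eta_i$, $i=1,\dots,N$. Here the $\mu_i$ are i.i.d.~with law $\pp$, and the $\eta_i$ are i.i.d., centered, independent of the $\mu_i$, and of variance at most $\sigma^2$. If $\lambda=c(\log N)^{2\theta}$ with $c$ small enough, then $\hat f:=\sum_{\lambda_n\le\lambda}\big(\frac1N\sum_iy_if_n(\mu_i)\big)f_n$ satisfies
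\[
\E\big[\|f-\hat f\|_{L^2(\pp)}^2\big]\le C\,\frac{\CE(f)}{(\log N)^{2\theta}}+\frac{\|f\|_{L^2(\pp)}^2+\sigma^2}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Estimate \eqref{eq:ultra} follows from \eqref{eq:super} and \eqref{eq:approx}. Hence $\sfP_t$ has a bounded kernel and is compact, so the embedding is compact. By Theorem \ref{teo:main}, $\lambda_1>0$. For every $t>0$ we have, almost everywhere,
\[
\sum_{\lambda_n\le\lambda}f_n^2\le e^{t\lambda}\sum_ne^{-t\lambda_n}f_n^2\le\exp(t\lambda+Ct^{-b}).
\]
Optimizing in $t$ gives the uniform bound, and integrating this bound gives the estimate on $\lambda_n$. The squared bias of $\hat f$ is at most $\CE(f)/\lambda$. Its variance is at most $N^{-1}\E[y_1^2]\,\|\sum_{\lambda_n\le\lambda}f_n^2\|_\infty$, and the last factor is at most $\sqrt N$ for our choice of $\lambda$.
\end{proof}

\section{The heat kernel on the Wasserstein space}\label{sec:heat}

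From now on $\varkappa=0$, as in Example \ref{ex:w}. To detect the term $\W^2/4t$ we need \eqref{eq:ultra} with $b<1$, which means an isoperimetric exponent $\theta>1$.

\subsection{Improved isoperimetry}
We first show that $Q$ can be lowered at a very small transport cost.

\begin{lemma}\label{le:descent}
There is $\alpha=\alpha(d,s)\in(0,1/4]$ with the following property. For every large $q$ there are $\varepsilon,\tau\in(0,1)$ such that the map $T\rho:=(1-\varepsilon)e^{\tau\Delta}\rho+\varepsilon$ satisfies
\[
Q(T\rho)\le q-\frac1{64q},\qquad|T\rho-\rho|_{*,\rho}\le Cq^{-2-\alpha}\qquad\text{whenever }Q(\rho)\le q.
\]
\end{lemma}

\begin{proof}
Let $\Lambda:=c_1q^{1/(s+d/2)}$, $\tau:=q^{-2}/\Lambda$ and $\varepsilon:=q^{-3}$. Since $\|\rho\|_{L^1}=1$, for small $c_1$ we have
\[
\sum_{\omega_j\le\Lambda}(1+\omega_j)^s\langle\rho,e_j\rangle_{L^2}^2\le C\Lambda^s\|e^{\Delta/\Lambda}\rho\|_{L^2}^2\le C\Lambda^{s+d/2}\le q/8.
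\]
The map $T$ increases neither $\|\rho\|^2$ nor $A:=1/\min\rho$. If $\|\rho\|^2\ge q/4$, the frequencies above $\Lambda$ contribute at least $q/8$ to it, and $T$ multiplies this contribution by at most $1-q^{-2}$. If $A\ge q/4$, then $1/\min T\rho\le A/(1+\varepsilon(A-1))\le A-1/(64q)$. In the remaining case $Q(\rho)\le q/2$. This proves the first claim.

For the second, we write $T\rho-\rho=\varepsilon(1-e^{\tau\Delta}\rho)+(e^{\tau\Delta}\rho-\rho)$. As $\|\rho\|_{L^2}^2\le\|\rho\|_\infty\le C\sqrt q$, by \eqref{eq:dual} the first term has norm at most $Cq^{-3}q^{1/2}q^{1/4}=Cq^{-9/4}$. For $\sigma\le\tau$ let $u_\sigma:=e^{\sigma\Delta}\rho$. Then $\|u_\sigma-\rho\|_\infty\le\tau\|\Delta\rho\|_\infty\le1/q$, so $u_\sigma\le2\rho$. Integrating by parts and using the Cauchy--Schwarz inequality,
\[
|u_\tau-\rho|_{*,\rho}\le\sqrt2\int_0^\tau\Big(\int\frac{|\nabla u_\sigma|^2}{u_\sigma}\de x\Big)^{1/2}\de\sigma.
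\]
We have $|\log u_\sigma|\le C\log q$. The Gagliardo--Nirenberg inequality gives $\|\Delta\rho\|_{L^1}\le C\|\rho\|_{L^1}^{1-2/s}\|\rho\|_{W^{s,1}}^{2/s}\le Cq^{1/s}$. Therefore
\[
\int\frac{|\nabla u_\sigma|^2}{u_\sigma}\de x=-\int\Delta u_\sigma\log u_\sigma\de x\le Cq^{1/s}\log q.
\]
Thus $|u_\tau-\rho|_{*,\rho}\le Cq^{-2}q^{\frac1{2s}-\frac1{s+d/2}}\sqrt{\log q}$, and $\frac1{2s}<\frac1{s+d/2}$ because $s>d/2$.
\end{proof}

\begin{proposition}\label{prop:iso}
There is $k_1=k_1(d,s)\ge6d+36$ such that, for $k\ge k_1$, the measure $\pp$ satisfies $\Iso(1+\alpha/k,C)$.
\end{proposition}

\begin{proof}
By Theorem \ref{teo:main} it is enough to treat large $L$. Let $A$ be a Borel set with $\pp(A)=e^{-L}$. We construct a family of short segments along which a definite part of $A$ leaves $A$.

\emph{Step 1: the target measure.} Define $q$ by $Z^{-1}e^{-q^k}=e^{-L}/2$. Then $\pp(Q>q)\le e^{-L}/2$, so $\nn_0:=\pp_{A\cap\{Q\le q\}}\le2e^L\pp$. Let $T$ be as in Lemma \ref{le:descent}, let $\eta:=q^{-8}$, and let $\Pi$ be the projection onto the frequencies $1+\omega_j\le q^9$. Since $H^{s-2}(M)\subset\mathrm C(M)$, we have $\|u-\Pi u\|_\infty\le Cq^{-9}\|u\|$. Let $\gamma_0$ be the centered translate of $\gamma$. Take $X$ with law $\nn_0$ and, independently, $\xi$ with law $\gamma_0$ conditioned on $\|\xi\|\le\eta$. Let $\nn_1$ be the law of
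\[
Y:=\Pi TX+\xi.
\]
Then $\|Y-TX\|_\infty\le C\eta$ and $\|Y\|\le\|TX\|+\eta$. Consequently $Q(Y)\le Q(TX)+C\eta q^2\le q-1/(128q)$, and $Q(Y)^k\le q^k-q^{k-2}/128$.

We claim that $\nn_1\le\exp(q^K)\gamma$ for large $q$, with $K=K(d,s)$. By Weyl's law there is $n$, polynomial in $1/\eta$, such that the coordinates beyond the $n$-th contribute at most $\eta^2/4$ to $\int\|u\|^2\de\gamma_0$. We use Markov's inequality for these coordinates, and require each of the others to contribute at most $\eta^2/(2n)$ to $\|u\|^2$. This shows that $-\log\gamma_0(\|u\|\le\eta)$ is at most polynomial in $q$. Next, conditionally on $X$, the variable $Y-1$ is the translate of $\xi$ by $z:=\Pi TX-1$. The Cameron--Martin density of this translation at $y$ is at most
\[
\exp\Big(\sum_j(1+\omega_j)^{2s}z_jy_j\Big)\le\exp\big(q^{9s}\|z\|\,\|y\|\big),
\]
and $\|z\|,\|Y-1\|\le\sqrt q$. The claim follows. If $k\ge k_1:=\max\{K+3,6d+36\}$, we conclude that
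\[
\nn_1\le Z\exp\big(q^K+q^k-q^{k-2}/128\big)\,\pp\le2\exp\big(L-cq^{k-2}\big)\,\pp.
\]
Let $\pi$ and $\nn_t$ be given by Lemma \ref{le:transport}. Then $\nn_t\le2\exp(L-ctq^{k-2})\pp$. Hence $\nn_{t_1}(A)\le1/4$ for some $t_1\le Cq^{2-k}$.

\emph{Step 2: the optimal coupling follows $T$.} We use the stability argument for Lipschitz optimal maps from \cite{Gig11}. By gluing couplings, we find $X'$ such that $(X',Y)$ has law $\pi$. Optimality gives $\E\langle X-X',Y\rangle_{L^2}\le0$. The linear part $S$ of $T$ is symmetric in $L^2(M)$, with $0\le S\le1$, and $X$ and $X'$ have the same law. Thus
\[
\tfrac12\E\|TX-TX'\|_{L^2}^2\le\tfrac12\E\langle X-X',S(X-X')\rangle_{L^2}=\E\langle X-X',TX\rangle_{L^2}\le C\eta\sqrt q.
\]
Therefore $\|\rho_1-T\rho_0\|_{L^2}\le Cq^{-15/4}$ on a set $\mathcal G$ of pairs with $\pi(\mathcal G)\ge1/2$. By \eqref{eq:dual} and Lemma \ref{le:descent}, $|\rho_1-\rho_0|_{*,\rho_0}\le Cq^{-2-\alpha}$ on $\mathcal G$. As $\rho_t\ge\rho_0/2$ for $t\le t_1$, on $\mathcal G$ we get
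\begin{equation}\label{eq:short}
t_1\sup_{t\le t_1}|\rho_1-\rho_0|_{*,\rho_t}\le Cq^{-k-\alpha}\le CL^{-1-\alpha/k}.
\end{equation}

\emph{Step 3: conclusion.} Let $f\in\Lip_b(\SS)$ be non-negative, with $\pp(f>0)\le e^{-L_0}$ and $L_0$ large. Set $G(y):=\int_{\{f\le y\}}\lip f\de\pp$. Take $y>0$ such that $G'(y)$ exists, $\pp(f=y)=0$ and $\pp(f>y)>0$. We apply the previous steps to $A=\{f>y\}$, and \eqref{eq:plan} to $g:=1\wedge((f-y+\delta)_+/\delta)$, which equals $1$ on $A$. Integrating over $\mathcal G$ and using \eqref{eq:short},
\[
\frac12-\nn_{t_1}(f>y-\delta)\le\frac{CL_0^{-1-\alpha/k}}{\pp(A)}\cdot\frac1\delta\int_{\{y-\delta\le f\le y\}}\lip f\de\pp.
\]
Letting $\delta\downarrow0$, we get $\pp(f>y)\le CL_0^{-1-\alpha/k}G'(y)$. It remains to integrate in $y$.
\end{proof}

\subsection{Two-sided estimates}
We assume $k\ge k_1$. Then Theorem \ref{teo:rates} applies with $\theta=1+\alpha/k$, and \eqref{eq:super} and \eqref{eq:ultra} hold for $\pp$ with some $b<1$. We choose Borel representatives of the eigenfunctions, with $f_0=1$, that are bounded everywhere by their $L^\infty$ norms, and set
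\[
\sfh_t(\mu,\nu):=\sum_ne^{-t\lambda_n}f_n(\mu)f_n(\nu).
\]
By Theorem \ref{teo:rates}, the series converges uniformly for $t$ bounded away from $0$. It defines a kernel of $\sfP_t$ which is continuous in $t$ and satisfies the Chapman--Kolmogorov identity everywhere. We start with the upper bound, by a variant of Davies' method \cite[Section 3.2]{Dav89}.

\begin{lemma}\label{le:upper}
Let $\beta:=2b/(1+b)<1$. There is a Borel set $\SS_0$ of full measure such that, for all $\mu,\nu\in\SS_0$ and $t\in(0,1]$,
\[
0\le\sfh_t(\mu,\nu)\le\exp(Ct^{-b}),\qquad\sfh_t(\mu,\nu)\le\exp\Big(Ct^{-\beta}-\frac{\W(\mu,\nu)^2}{4t}\Big).
\]
\end{lemma}

\begin{proof}
Let $\phi$ be $a$-Lipschitz on $\SS$ and set $\sfP_t^\phi:=e^\phi\sfP_te^{-\phi}$. Differentiating $\|\sfP_t^\phi f\|_2^2$ gives the usual bound $\|\sfP_t^\phi\|_{2\to2}\le e^{a^2t}$. For $f\ge0$ and $p\ge2$, the Cauchy--Schwarz and Jensen inequalities give
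\[
(\sfP_t^\phi f)^2\le\sfP_tf\cdot\sfP_t^{2\phi}f,\qquad(\sfP_t^{2\phi}f)^{p/2}\le\sfP_t^{p\phi}(f^{p/2}).
\]
Also $\|\sfP_t\|_{p\to\infty}\le\exp(Ct^{-b}/p)$ by \eqref{eq:ultra}. Hence $\|\sfP_t^\phi\|_{p\to2p}\le\exp(Ct^{-b}/p+pa^2t)$. We iterate this bound with $p=2^j$ and with times proportional to $2^{-\zeta j}$ that add up to $\sigma$, where $1<\zeta<1/b$. We obtain $\|\sfP_\sigma^\phi\|_{2\to\infty}\le\exp(C\sigma^{-b}+Ca^2\sigma)$. By duality, for $2\sigma\le t$,
\[
\|\sfP_t^\phi\|_{1\to\infty}\le\exp\big(C\sigma^{-b}+a^2(t+C\sigma)\big).
\]
We choose $\phi=a\W(\cdot,\nu')$, with $a$ rational and $\nu'$ in a countable dense set, and optimize. This gives $\sfh_t\le\exp\big(C\sigma^{-b}-\W^2/(4t+4C\sigma)\big)$ almost everywhere. Since $\W$ is bounded, the choice $\sigma=t^{2/(1+b)}/2$ proves the Gaussian bound for almost every pair. The other bounds hold almost everywhere by positivity of $\sfP_t$ and \eqref{eq:ultra}.

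Let $\SS_0$ be the set of $\mu$ for which these bounds hold for almost every $\nu$ and every rational, hence every, $t\in(0,1]$. The identity $\sfh_t(\mu,\nu)=\int\sfh_{t/2}(\mu,\cdot)\,\sfh_{t/2}(\nu,\cdot)\de\pp$ extends them to all pairs in $\SS_0$.
\end{proof}

The next lemma shows that, from any starting point, the heat kernel is not too small on a nearby set whose measure does not vanish as $t\downarrow0$. The proof is a reverse hypercontractivity argument in the spirit of \cite{Bor82}.

\begin{lemma}\label{le:spread}
For every $\delta\in(0,1)$ there are $c_\delta,t_\delta>0$ with the following property. For all $\mu\in\SS_0$ and $t\le t_\delta$ there is a Borel set $E(\mu,t)\subset B_\delta(\mu)$ such that
\[
\pp(E(\mu,t))\ge c_\delta,\qquad\sfh_t(\mu,\cdot)\ge e^{-\delta^2/t}\quad\text{on }E(\mu,t).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:reverse}
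\int\sfh_t(\mu,\cdot)^{p_0}\de\pp\ge\exp\big(-C(p_0/t)^b\big)\qquad\text{for }0<p_0\le1/2,\ 0<t\le1.
\end{equation}
Let $v_\sigma:=\sfh_\sigma(\mu,\cdot)+\iota$, where the constant $\iota>0$ tends to zero at the end, and write $\|v\|_p:=(\int v^p\de\pp)^{1/p}$. Since $\int\sfh_{t/2}(\mu,\cdot)\de\pp=1$, Lemma \ref{le:upper} gives $\|v_{t/2}\|_{1/2}\ge\exp(-Ct^{-b})$. For a variable exponent $p=p(\sigma)$ and $u:=v_\sigma^{p/2}$, the chain rule gives
\[
\frac{\mathrm d}{\mathrm d\sigma}\log\|v_\sigma\|_p=\frac{p'\Ent_\pp(u^2)+4(1-p)\CE(u)}{p^2\int u^2\de\pp}.
\]
Fix $\zeta>0$ with $b(1+\zeta)<1$ and put $\varepsilon(p):=\frac12\zeta t\,p_0^\zeta\,p^{-1-\zeta}$. Let $p(t/2)=1/2$ and $p'=-1/\varepsilon(p)$ until $p$ reaches $p_0$. This takes time $\int_{p_0}^{1/2}\varepsilon(p)\de p\le t/2$. By \eqref{eq:super}, during this time $\log\|v_\sigma\|_p$ decreases by at most
\[
C\int_{p_0}^{1/2}\varepsilon(p)^{-b}p^{-2}\de p\le Ct^{-b}p_0^{b-1}.
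\]
Afterwards we keep $p=p_0$, and $\|v_\sigma\|_{p_0}$ does not decrease. This proves \eqref{eq:reverse}.

We now take $p_0=Nt$. Since $b<1$, we can fix $N$ with $e^{-N\delta^2/8}\le\frac12e^{-CN^b}$. For small $t$ we have $\sfh_t^{Nt}\le2$ on $\SS_0\times\SS_0$. By \eqref{eq:reverse}, the set $E(\mu,t):=\{\nu\in\SS_0:\sfh_t(\mu,\nu)\ge e^{-\delta^2/(8t)}\}$ then has measure at least $\frac14e^{-CN^b}$. By Lemma \ref{le:upper}, it is contained in $B_\delta(\mu)$ for small $t$.
\end{proof}

It remains to connect two such sets. The theorem of Hino and Ram\'irez \cite{HinRam03} concerns fixed sets, whereas ours depend on $t$. We therefore combine their logarithmic transform with the compact embedding.

\begin{theorem}\label{teo:heat}
Let $\SS$ be the Wasserstein space over a closed connected Riemannian manifold, and let $\pp$ be as in Definition \ref{def:p} with $k\ge k_1(d,s)$. Then, with the set $\SS_0$ of full measure from Lemma \ref{le:upper},
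\[
\lim_{t\downarrow0}\ \sup_{\mu,\nu\in\SS_0}\big|4t\log\sfh_t(\mu,\nu)+\W(\mu,\nu)^2\big|=0.
\]
\end{theorem}

\begin{proof}
Let $t_n\downarrow0$, and let $\mu_n,\nu_n\in\SS_0$ converge to $\mu,\nu\in\SS$. By Lemma \ref{le:upper} and the compactness of $\SS$, it suffices to prove that
\[
\liminf_n4t_n\log\sfh_{t_n}(\mu_n,\nu_n)\ge-\W(\mu,\nu)^2.
\]
We may assume that this lower limit is a limit, and then pass freely to subsequences. Fix $\delta\in(0,1/10)$ and $\Lambda:=(2+\diam\SS)^2$. Put $A_n:=E(\mu_n,\delta t_n)$ and
\[
w_n(\sigma):=-t_n\log\big(\sfP_{\sigma t_n}\mathbf 1_{A_n}+e^{-\Lambda/t_n}\big),\qquad\sigma\in(0,1).
\]
These functions take values in $[-t_n\log2,\Lambda]$. For bounded $\phi\in H^{1,2}$ the chain rule gives
\begin{equation}\label{eq:hj}
\frac{\mathrm d}{\mathrm d\sigma}\int\phi\,w_n\de\pp=-t_n\int\Gamma(\phi,w_n)\de\pp-\int\phi\,|Dw_n|^2\de\pp.
\end{equation}

\emph{Step 1: compactness.} Taking $\phi=1$, we get $\int_0^1\CE(w_n)\de\sigma\le\Lambda+1$. Taking $\phi=f_j$, we see that each coefficient $\sigma\mapsto\int f_jw_n\de\pp$ has bounded variation, uniformly in $n$. Since $\lambda_j\to\infty$, a subsequence converges in $L^2((0,1)\times\SS)$ to a bounded function $w$. By \eqref{eq:hj} and lower semicontinuity,
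\begin{equation}\label{eq:sub}
\partial_\sigma w+|Dw|^2\le0
\end{equation}
in the sense of distributions in $\sigma$.

\emph{Step 2: the initial condition.} We may assume that $\mathbf 1_{A_n}$ converges weakly in $L^2(\pp)$ to some $\chi\ge0$. Then $\int\chi\de\pp\ge c_\delta$, and $\chi$ vanishes outside the closed ball of radius $\delta$ around $\mu$. For fixed $N$ and large $n$, the function $u_n:=e^{-Nw_n}$ is a concave function of a solution of the heat equation. Hence $\frac{\mathrm d}{\mathrm d\sigma}\int\phi\,u_n\de\pp\ge-t_n\int\Gamma(\phi,u_n)\de\pp$ for Lipschitz $\phi\ge0$. By the energy bound, the right-hand side tends to zero in $L^1(0,1)$. Since $u_n\ge\mathbf 1_{A_n}$ at $\sigma=0$, in the limit we find $e^{-Nw}\ge\chi$ almost everywhere. As $N$ is arbitrary, $w\le0$ almost everywhere on $(0,1)\times\{\chi>0\}$.

\emph{Step 3: the Hopf--Lax bound.} Let $w^\varepsilon$ be a smooth mollification of $w$ in $\sigma$, defined on $(\varepsilon,1-\varepsilon)$. By convexity it satisfies \eqref{eq:sub}, and $\partial_\sigma w^\varepsilon$ is bounded. By Theorem \ref{teo:stl}(ii), the functions $w^\varepsilon(\sigma)$ have uniformly Lipschitz representatives. As $\pp$ has full support, $\sigma\mapsto w^\varepsilon(\sigma)$ is then a smooth curve in $\mathrm C(\SS)$, and $g:=(-\partial_\sigma w^\varepsilon)^{1/2}$ is jointly continuous. Let $(\vartheta_\sigma)$ be a geodesic travelled at speed $\ell$. Applying Theorem \ref{teo:stl}(ii) again, we get for almost every $\sigma$
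\[
\frac{\mathrm d}{\mathrm d\sigma}w^\varepsilon(\sigma,\vartheta_\sigma)\le-g^2+g\ell\le\ell^2/4.
\]
We start at time $2\varepsilon$ from a point of the closed $\delta$-ball around $\mu$ where $w^\varepsilon\le0$, and let $\varepsilon\downarrow0$. This gives
\begin{equation}\label{eq:hl}
w(\sigma,\vartheta)\le\frac{(\W(\mu,\vartheta)+\delta)^2}{4\sigma}\qquad\text{for a.e. }(\sigma,\vartheta).
\end{equation}

\emph{Step 4: conclusion.} Choose $\sigma\in(1-3\delta,1-2\delta)$ such that \eqref{eq:hl} holds for almost every $\vartheta$ and, along a subsequence, $w_n(\sigma)\to w(\sigma)$ in $L^2(\pp)$. Let
\[
B_n:=E\big(\nu_n,(1-\delta-\sigma)t_n\big),\qquad R:=\frac{(\W(\mu,\nu)+3\delta)^2}{4\sigma}+\delta<\Lambda.
\]
For large $n$ we have $w_n(\sigma)\le R$ on a subset of $B_n$ of measure at least $c_\delta/2$. On that subset, $\sfP_{\sigma t_n}\mathbf 1_{A_n}\ge\frac12e^{-R/t_n}$. By the Chapman--Kolmogorov identity and Lemma \ref{le:spread},
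\[
\sfh_{t_n}(\mu_n,\nu_n)\ge e^{-2\delta/t_n}\int_{B_n}\sfP_{\sigma t_n}\mathbf 1_{A_n}\de\pp\ge\frac{c_\delta}4\,e^{-(R+2\delta)/t_n}.
\]
We take logarithms, let $n\to\infty$, and finally let $\delta\downarrow0$.
\end{proof}

\end{document}
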